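# The Price of Open-mindedness in Quantitative Bipolar Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual semantics for Quantitative Bipolar Argumentation Frameworks (QBAFs) are commonly judged against twelve rationality postulates, but the known semantics that satisfy all of them may diverge on cyclic frameworks. We show that the postulates themselves are responsible. Every semantics that is defined on all QBAFs and satisfies the twelve postulates, with the initial strengths 0 and 1 included, is discontinuous, cannot be obtained by iterating a local rule, and is PPAD-hard to approximate within any $\varepsilon<1/10$. If the local rule it induces is continuous, hardness holds for every $\varepsilon<1/2$, which is optimal. For semantics that satisfy the basic postulates and depend on parents only through total support and total attack, we prove that avoiding any one of these failures forces ratio sensitivity, with a sharp exponent. Finally, we give two semantics that converge on every QBAF. One satisfies all twelve postulates, three of them only for initial strengths in $(0,1)$. The other satisfies all except Open-mindedness.

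## 1 Introduction

Formal argumentation studies how conclusions can be drawn from conflicting reasons. Its basic model is the abstract Argumentation Framework [Dung, 1995], a directed graph of arguments and attacks. A *Quantitative Bipolar Argumentation Framework* (QBAF) [Baroni et al., 2019] adds a support relation and gives every argument an initial strength in $[0,1]$. A *gradual semantics* turns the initial strengths into final ones, usually by repeatedly updating each argument from its attackers and supporters.

Well-known proposals include the Restricted Euler-based (`reb`) [Amgoud and Ben-Naim, 2018], Quadratic Energy (`qen`) [Potyka, 2018] and MLP-based (`mlp`) [Potyka, 2021] semantics. Alfano et al. [2026] introduced the semantics `mqe` and `drl` to meet two expectations, illustrated next.

**Example 1.** Let all initial strengths be 1, and let argument $g$ have two attackers. Under `mlp` and `reb`, the strength of $g$ remains 1. The first expectation is that even a certain argument can be weakened. Accordingly, `qen` and `mqe` give $g$ strength $0.2$.

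Now add $n$ supporters and $n$ further attackers of $g$. The second expectation, *ratio sensitivity*, is that a small margin in a large debate has little effect. Under `qen`, the strength of $g$ is still $0.2$. Under `mqe` and `drl`, it tends to 1 as $n$ grows. □

Semantics `mqe` and `drl` satisfy twelve standard postulates, but may diverge on cyclic QBAFs. Potyka [2019] observed that the available convergence guarantees are obtained by giving up Open-mindedness. This leaves a basic question: can a better semantics, iterative or not, satisfy all the postulates and be efficiently computable on every QBAF?

**Contributions.** We obtain the following results.

- The answer is negative unless PPAD is solvable in polynomial time. Every semantics defined on all QBAFs that satisfies the twelve postulates, as stated in Section 2, is PPAD-hard to approximate. It is also discontinuous and not iterative. We assume no formula, modularity or smoothness (Theorem 2).
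- The conflict lies in the first expectation of Example 1. Under the basic postulates, all three failures occur as soon as one argument of initial strength 1 ends below $1/2$. The value $1/2$ is sharp (Theorems 2 and 5).
- The second expectation is unavoidable for semantics that satisfy the basic postulates and are based on total support and total attack. To escape any of the three failures, they must obey a square-root bound in the ratio of the two totals (Theorem 3).
- We give a semantics that attains this bound asymptotically and converges on every QBAF. It satisfies the twelve postulates with the same exceptions at 0 and 1 as `mlp` (Theorem 4).

All proofs are in the Appendix.

## 2 Preliminaries

We recall QBAFs, local update rules and the postulates.

**Definition 1 (Syntax).** A QBAF is a tuple $\Delta=\langle A,R,S,\tau\rangle$, where $A$ is a finite set of arguments, $R,S\subseteq A\times A$ are disjoint attack and support relations, and $\tau_a\in[0,1]$ is the initial strength of $a\in A$.

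The attackers and supporters of $a$ are its *parents*. For $x\in[0,1]^A$, let $P_a(x)$ and $Q_a(x)$ be the multisets of values of the supporters and of the attackers of $a$. Distances between vectors are measured in the maximum norm.

A *semantics* $\rho$ assigns a vector $\rho_\Delta\in[0,1]^A$ of final strengths to **every** QBAF $\Delta$. We omit $\Delta$ when it is clear. A semantics is *continuous* if, on each fixed graph, $\rho_\Delta$ depends continuously on $\tau$.

**Rules.** A *rule* is any function $F(\tau;P;Q)\in[0,1]$ of a number $\tau\in[0,1]$ and two finite multisets over $[0,1]$. A *solution* of $\Delta$ is a vector $x$ such that

$$x_a=F(\tau_a;P_a(x);Q_a(x))\qquad\text{for all }a\in A.$$

A semantics *follows* $F$ if every $\rho_\Delta$ is a solution. The *iteration* of $F$ is given by $x^0=\tau$ and $x_a^{t+1}=F(\tau_a;P_a(x^t);Q_a(x^t))$. A semantics is *iterative* if there is a rule whose iteration converges to $\rho_\Delta$ on every $\Delta$.

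A rule is *solvable* if every QBAF has a solution. It is *continuous* if it is jointly continuous for fixed sizes of $P$ and $Q$. Continuous rules are solvable by Brouwer's theorem. A rule is *additive* if it has the form $\Phi(\tau,s,r)$, where $s=\sum P$ and $r=\sum Q$.

**Existing semantics.** The five proposals of Section 1 iterate continuous additive rules, and are defined only where the iteration converges. The rules of `mlp`, `reb` and `qen` depend only on $\tau$ and $\alpha=s-r$. With $E=\alpha^2/(1+\alpha^2)$, the rule of `qen` gives $(1-E)\tau$ if $\alpha\le0$, and $E+(1-E)\tau$ otherwise.

Let $\delta=\alpha|\alpha|/q(s,r)$, where $q\in\{\mathrm{sum},\max\}$ and $\delta=0$ if $s=r=0$. The rule of `mqe` is that of `qen` with $\delta$ in place of $\alpha$. The rule of `drl` clamps $\tau+\gamma\delta/2$ to $[0,1]$, for a parameter $\gamma>0$.

**Postulates.** We use the list considered by Alfano et al. [2026], which originates in [Amgoud and Ben-Naim, 2018; Potyka, 2018; Potyka, 2019]. Say that $P$ *dominates* $Q$ if, after padding with zeros to equal size and sorting, $P\ge Q$ entrywise and $P\ne Q$. Below, $a$ and $b$ belong to the same QBAF, and $P_a,Q_a$ refer to final strengths.

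1. *Anonymity.* Isomorphisms preserve final strengths.
2. *Independence.* Disjoint unions preserve final strengths.
3. *Directionality.* Adding an edge into $c$ can affect only $c$ and the arguments reachable from it.
4. *Equivalence.* If $(\tau_a,P_a,Q_a)=(\tau_b,P_b,Q_b)$, then $\rho(a)=\rho(b)$.
5. *Stability.* If $a$ has no parents, then $\rho(a)=\tau_a$.
6. *Neutrality.* If $\tau_a=\tau_b$, and $b$ has the attackers and supporters of $a$ plus one parent of final strength 0, then $\rho(a)=\rho(b)$.
7. *Monotonicity.* If $\tau_a\ge\tau_b$, every attacker of $a$ attacks $b$, and every supporter of $b$ supports $a$, then $\rho(a)\ge\rho(b)$.
8. *Reinforcement.* If $\tau_a=\tau_b$, and the parents of $a$ arise from those of $b$ by replacing a supporter with one at least as strong and an attacker with one at most as strong, then $\rho(a)\ge\rho(b)$.
9. *Duality.* If $(\tau_a,P_a,Q_a)=(1-\tau_b,Q_b,P_b)$, then $\rho(a)=1-\rho(b)$.
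10. *Weakening.* If $\tau_a>0$ and $Q_a$ dominates $P_a$, then $\rho(a)<\tau_a$.
11. *Strengthening.* If $\tau_a<1$ and $P_a$ dominates $Q_a$, then $\rho(a)>\tau_a$.
12. *Open-mindedness.* If $a$ receives $n$ new parentless attackers (resp., supporters) of initial strength 1, its final strength tends to 0 (resp., 1) as $n\to\infty$.

The prefix *interior* restricts a postulate to $0<\tau_a<1$. The *basic postulates* are 1–9 together with interior Weakening and interior Strengthening.

As in [Alfano et al., 2026], Monotonicity compares different initial strengths, and postulates 7 and 8 do not exclude the values 0 and 1. Our proofs use this. Formulations that exclude these values, as in [Potyka, 2021], allow an attack to raise an argument of initial strength 0.

## 3 Limits of QBAF Semantics

We first reduce the study of semantics to that of rules. Write $f_n(\tau,s,r)$ for the value of $F$ with $n$ supporters of strength $s$ and $n$ attackers of strength $r$.

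**Definition 2.** A rule $F$ is *proper* if:

- **(F1)** $F(\tau;\emptyset;\emptyset)=\tau$, and adding zeros to $P$ or $Q$ does not change $F$;
- **(F2)** $F$ is nondecreasing in $\tau$ and in each element of $P$, and nonincreasing in each element of $Q$;
- **(F3)** $f_n(\tau,r,s)<\tau<f_n(\tau,s,r)$ whenever $0<\tau<1$, $r<s$ and $n\ge1$.

It is *dual* if $F(1-\tau;Q;P)=1-F(\tau;P;Q)$.

**Proposition 1.** *Every semantics satisfying the basic postulates follows a unique rule. This rule is proper, dual and solvable.*

The next definition collects the three failures.

**Definition 3.** A solvable rule $F$ is *$\varepsilon$-unstable* if all of the following hold.

- **(U1)** There are an integer $d$ and a finite set $T\subset[0,1]$ for which the following problem is PPAD-hard: given a QBAF with in-degree at most $d$ and initial strengths in $T$, find a vector within $\varepsilon$ of some solution.
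- **(U2)** No continuous semantics follows $F$.
- **(U3)** The iteration of $F$ diverges on some QBAF.

The set $T$ is fixed, so an instance specifies initial strengths by name.

### 3.1 Revising Certain Arguments

A rule is *dogmatic* if $F(0;P;Q)=0$ and $F(1;P;Q)=1$ for all $P,Q$. Its *floor* measures how far attacks can lower an almost certain argument:

$$\theta(F)=\sup_{\tau<1}\ \inf_{n\ge1} f_n(\tau,0,1).$$

**Theorem 1.** *Let $F$ be a proper, dual and solvable rule that is not dogmatic and has floor $\theta<1/2$. Then $F$ is $\varepsilon$-unstable for every $0<\varepsilon<(1-2\theta)/10$. If moreover $F$ is continuous and $\theta=0$, then it is $\varepsilon$-unstable for every $0<\varepsilon<1/2$, and $T$ can be chosen rational.*

Intuitively, supporters and attackers that start at a middle value each need to travel only half of the strength scale to reach opposite extremes. Meanwhile, their target travels more than half. The proof turns this gain into acyclic frameworks that amplify arbitrarily small differences, and builds logic gates from them.

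We now state our main result.

**Theorem 2.** *Let $\rho$ satisfy the basic postulates and one of the following conditions:*

*(a) $\rho$ satisfies interior Open-mindedness, and in some QBAF it changes the strength of an argument with initial strength 0 or 1;*

*(b) in some QBAF, an argument with initial strength 1 has final strength below $1/2$.*

*Then $\rho$ is neither continuous nor iterative, and approximating $\rho_\Delta$ within some constant $\varepsilon>0$ is PPAD-hard. In case (a), this holds for every $\varepsilon<1/10$, and for every $\varepsilon<1/2$ if the rule followed by $\rho$ is continuous. Every semantics satisfying the twelve postulates falls under case (a).*

The bound $\varepsilon<1/2$ is optimal, since answering $1/2$ for every argument has error at most $1/2$. The next proposition shows that the twelve postulates are consistent.

**Proposition 2.** *There is a semantics that satisfies all twelve postulates.*

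**Example 2.** Consider any semantics that satisfies the basic postulates and gives the twice-attacked argument $g$ of Example 1 the strength $0.2$. By case (b), this single value, on a framework with three arguments, makes the semantics PPAD-hard on general QBAFs. □

### 3.2 Ratio Sensitivity Is Necessary

Theorem 1 leaves room for dogmatic rules. We next bound how responsive an additive rule can be, whether dogmatic or not. Define

$$\Lambda(x)=\begin{cases}\ln(2x)&\text{if }x\le1/2,\\-\ln(2-2x)&\text{if }x\ge1/2,\end{cases}$$

with $\Lambda(0)=-\infty$ and $\Lambda(1)=+\infty$.

**Theorem 3.** *Let $\Phi$ be a proper, solvable and additive rule that is not $\varepsilon$-unstable for any $\varepsilon>0$. Then, for all $0<\tau<1$ and $s,r>1$,*

$$\Phi(\tau,s,r)\ \text{ lies between }\ \tau\ \text{ and }\ \tau\sqrt{\frac{s-1}{r-1}}.\tag{1}$$

*If the rule is also dual, then*

$$\bigl|\Lambda(\Phi(\tau,s,r))-\Lambda(\tau)\bigr|\le\frac12\left|\ln\frac{s-1}{r-1}\right|.\tag{2}$$

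**Example 3.** With $n\ge2$ supporters and $n+2$ attackers of strength 1, bound (1) requires a strength of at least $\tau\sqrt{(n-1)/(n+1)}$, which tends to $\tau$. A proper rule depending only on $\tau$ and $s-r$ gives a constant below $\tau$. Hence every such solvable rule, including those of `mlp` and `reb`, is $\varepsilon$-unstable for some $\varepsilon>0$.

The rules of `mqe` and `drl` also violate (1). For $\tau=1/2$, $s=n$ and $r=2n$, their values tend to 0, whereas the lower bound tends to $1/\sqrt8$. □

## 4 Novel Semantics for QBAF

Theorem 1 suggests two ways to avoid instability: keeping the extreme strengths fixed, or having floor at least $1/2$. We give a rule of each kind. The first is modeled on bound (2).

**Definition 4 (`lrs`).** For $0<\gamma\le1$, the *log-ratio* rule is

$$\Phi(\tau,s,r)=\Lambda^{-1}\left(\Lambda(\tau)+\frac\gamma2\ln\frac{1+s}{1+r}\right).$$

The second combines an ordered weighted sum [Yager, 1988] with the influence function of DF-QuAD [Rago et al., 2016].

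**Definition 5 (`rnk`).** For $P=\{p_1\ge p_2\ge\cdots\}$, let $\omega(P)=\sum_i\frac{p_i}{2i(i+1)}$. With $h=\omega(P)-\omega(Q)$, the *rank* rule is

$$F(\tau;P;Q)=\begin{cases}\tau(1+h)&\text{if }h\le0,\\\tau+(1-\tau)h&\text{if }h>0.\end{cases}$$

**Example 4.** Let $g$ have $n$ supporters and $n+2$ attackers of strength 1. For $\tau_g=1/2$ and $\gamma=1$, `lrs` gives $\frac12\sqrt{(n+1)/(n+3)}$. For $\tau_g=1$, `rnk` gives $1-\frac1{(n+1)(n+3)}$. Both values tend to $\tau_g$. □

## 5 Convergence Analysis

Both rules define semantics on all QBAFs, with no parameter depending on the graph. Below, $d$ is the maximum in-degree.

**Theorem 4.** *Under `lrs` with $0<\gamma\le1$, every QBAF has a unique solution $\rho_\Delta$, and*

$$\|x^t-\rho_\Delta\|\le\frac{\ln(1+d)}2\left(\frac{\gamma d}{d+2}\right)^t.$$

*The resulting semantics is continuous, and satisfies the basic postulates and interior Open-mindedness.*

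Take $\gamma=1$ and totals $(ns,nr)$ with $s,r>0$. As $n\to\infty$, both sides of (2) tend to $\frac12|\ln(s/r)|$. Thus the factor $1/2$ in Theorem 3 is sharp.

**Theorem 5.** *Under `rnk`, every QBAF has a unique solution $\rho_\Delta$, and $\|x^t-\rho_\Delta\|\le(d/(d+2))^t$. The resulting semantics is continuous and satisfies postulates 1–11. Its rule is not dogmatic and has floor $1/2$, and an argument of initial strength 1 can be brought arbitrarily close to $1/2$.*

Hence the threshold $1/2$ in Theorems 1 and 2(b) cannot be raised.

For rational inputs, both semantics can be approximated within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For fixed $\gamma<1$, `lrs` needs only $O(\log(1/\varepsilon)+\log\log(d+3))$ rounds. Table 1 summarizes the comparison.

| Rule | Weakening, Strengthening | Open-mindedness | Always converges | Approximating a solution |
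|---|---|---|---|---|
| `qen`, `mqe`, `drl` | ✓ | ✓ | × | PPAD-hard for all $\varepsilon<1/2$ |
| `mlp` | interior | interior | × | PPAD-hard for some $\varepsilon>0$ |
| `lrs` | interior | interior | ✓ | polynomial |
| `rnk` | ✓ | × | ✓ | polynomial |

*Table 1: All listed rules satisfy postulates 1–9 wherever their iteration converges.*

## 6 Discussion and Conclusion

The closest earlier results concern particular forms of rules. Mossakowski and Neuhaus [2018] proved that no well-behaved sum-based modular semantics converges on all graphs. They also gave convergent semantics that consider only the strongest attacker and supporter. Potyka [2019] showed that these are not open-minded, and exhibited a trade-off for guarantees based on Lipschitz constants. Theorem 2 establishes the conflict for every semantics satisfying the postulates, and extends it from iteration to continuity and to arbitrary algorithms. Theorem 4 shows that the conflict disappears once the initial strengths 0 and 1 are kept fixed.

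Wang and Shen [2026] obtain convergence on all graphs through bilateral semantics, which maintain a rejectability degree alongside the acceptability degree. Our results concern a single strength subject to Equivalence.

Several tools come from earlier work. The graph in Lemma 4 belongs to the family of divergence examples of Mossakowski and Neuhaus. The reduction starts from Pure-Circuit [Deligkas et al., 2024]. The discontinuity proof adapts the classical metastability argument for latches [Marino, 1981]. Contraction in logarithmic coordinates goes back to Thompson [1963], and related scaling conditions occur in power control [Sung and Leung, 2005].

Our constants $d$ and $T$ depend on the semantics and are not explicit. Determining them for particular rules, and studying restricted classes of cyclic graphs, are left for future work.

## Appendix: Proofs

### A.1 Propositions 1 and 2

*Proof of Proposition 1.* A *star* consists of a root and its parentless supporters and attackers. Define $F(\tau;P;Q)$ as the final strength of a root with initial strength $\tau$ whose supporters and attackers have initial strengths $P$ and $Q$. This is well defined by Anonymity. By Stability, it is the only rule that $\rho$ can follow.

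Given $\Delta$ and $a$, form the disjoint union of $\Delta$ with the star for $(\tau_a,P_a(\rho_\Delta),Q_a(\rho_\Delta))$. Independence, Stability and Equivalence show that $a$ and the root have equal strength. So $\rho$ follows $F$, and $F$ is solvable.

Now apply the postulates to QBAFs with two roots over parentless arguments. Stability and Neutrality give (F1). Monotonicity, applied with identical parents, gives monotonicity in $\tau$. Reinforcement gives the rest of (F2), after padding with zeros if necessary. Interior Weakening and Strengthening give (F3), and Duality makes $F$ dual. ∎

*Proof of Proposition 2.* We select solutions for the rule of `qen`, processing the strongly connected components in topological order. Label each argument of a component $C$ with its initial strength and with the multisets of strengths of its supporters and attackers outside $C$.

The update map on $[0,1]^C$ is continuous and commutes with the automorphisms of this labeled signed graph. It therefore preserves the nonempty compact convex set of automorphism-invariant vectors, and has a fixed point there. Choose one such point for a representative of each isomorphism class, and transport it to $C$. By invariance, the result does not depend on the isomorphism used.

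The strength of an argument now depends only on the isomorphism type of the sub-QBAF formed by it and its ancestors. This gives postulates 1–3. Postulates 4–11 hold in every solution, directly from the formula of `qen`. Adding $n$ attackers (resp., supporters) of strength 1 sends $\alpha$ to $-\infty$ (resp., $+\infty$), which gives postulate 12. ∎

### A.2 Gadgets

Fix a proper rule $F$. *Rising* and *falling gadgets* of depth $k\ge1$ are expressions in a variable $x\in[0,1]$, defined inductively.

- A constant in $[0,1]$ is both rising and falling, of every depth.
- $F(\tau;\{x\};\{c\})$ is rising and $F(\tau;\{c\};\{x\})$ is falling, of depth 1.
- If the $g_i$ are rising (resp., falling) and the $h_j$ are falling (resp., rising), all of depth $k$, then $F(\tau;\{g_i(x)\}_i;\{h_j(x)\}_j)$ is rising (resp., falling) of depth $k+1$.

By (F2), rising gadgets are nondecreasing and falling gadgets are nonincreasing. By induction on the outer gadget, a composition of gadgets is a gadget. Depths add, and orientations multiply like signs.

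A gadget $g$ of depth $k$ is realized by a tree of fresh arguments. Constants become parentless arguments, and each occurrence of $x$ becomes an edge from a designated input argument. In any solution, the value of the root is $g$ of the value of the input. In the iteration, the value of the root at time $t+k$ is $g$ of the value of the input at time $t$.

All intervals below are closed subintervals of $[0,1]$. Let $I=[l,u]$ with $l<u$. An interval $[p,q]$ is *$k$-derivable from $I$* if there are a rising gadget $g$ and a falling gadget $\bar g$, both of depth $k$, such that

$$g(l),\ \bar g(u)\le p\qquad\text{and}\qquad g(u),\ \bar g(l)\ge q.$$

It is *derivable* if this holds for some $k$. Single points are $k$-derivable, as are subintervals of $k$-derivable intervals. Derivability is transitive, by composition. A nondegenerate interval is *universal* if it is derivable from every nondegenerate $I$.

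For fixed $I$ and $x\le y$, let $N_k(x,y)$ be the least $m$ for which there is a chain $x=z_0\le\dots\le z_m=y$ with every $[z_{i-1},z_i]$ being $k$-derivable. If there is no such chain, let $N_k(x,y)=\infty$. This number is monotone under inclusion of intervals. Concatenating and cutting chains gives, for $x\le y\le z$,

$$N_k(x,z)\le N_k(x,y)+N_k(y,z)\le N_k(x,z)+1.\tag{3}$$

**Lemma 1.** *Fix a nondegenerate $I$ and $k\ge1$.*

*(a) Suppose that the supporter intervals $[l_i,u_i]$ and the attacker intervals $[l'_j,u'_j]$ all have $N_k\le m$. Then, for every $\tau$,*

$$N_{k+1}\bigl(F(\tau;\{l_i\};\{u'_j\}),\ F(\tau;\{u_i\};\{l'_j\})\bigr)\le m.$$

*(b) Every $z\in(0,1)$ is in the interior of a $k$-derivable interval.*

*Proof.* (a) Let $m=1$. Using rising witnesses for the supporters and falling witnesses for the attackers gives the required rising gadget, by (F2). The opposite choice gives the falling gadget. For general $m$, pad all chains to the same length. Then move the supporters up and the attackers down their chains simultaneously, one step at a time.

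(b) For $k=1$, use $F(z;\{x\};\{c\})$ and $F(z;\{c\};\{x\})$ with $l<c<u$, and apply (F3). Inductively, if $[p,q]$ is $k$-derivable and $p<q$, then $[f_1(z,p,q),f_1(z,q,p)]$ is $(k+1)$-derivable by (a). It contains $z$ in its interior by (F3). ∎

**Lemma 2.** *Suppose that from every nondegenerate $I$ some interval of length at least $\ell$ is derivable. Then there are universal intervals of every length $\ell'\in(0,\ell)$.*

*Proof.* Choose finitely many intervals $K_i$ of length $\ell'$ such that every interval of length at least $\ell$ contains one of them. Suppose that each $K_i$ fails to be derivable from some nondegenerate $I_i$. By Lemma 1(b), a sufficiently small interval $I$ around $1/2$ is derivable from all the $I_i$. Some $K_i$ is derivable from $I$, and hence from $I_i$, a contradiction. ∎

### A.3 From Amplification to Instability

We say that $F$ *has disjunction* if, for all $l<u$ in $[0,1]$, there are a rising gadget $G$ and a multiset $Q$ such that

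$$H(x,y)=F(1/2;\{G(x),G(y)\};Q)\qquad\text{satisfies}\qquad H(l,l)<H(u,0).$$

Note that $H$ is symmetric and nondecreasing.

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to label the nodes by $0$, $1$ or $\bot$ subject to the following constraints.

- A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If some input is 1, the output is 0.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [Deligkas et al., 2024].

**Lemma 3.** *Let $F$ be proper and solvable, with disjunction and with a universal interval $[p,q]$. Then $F$ is $\varepsilon$-unstable for every $0<\varepsilon<(q-p)/2$. If $F$ is continuous, $T$ can be chosen rational.*

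*Proof.* Let $c=(p+q)/2$ and fix $p<p'<c<q'<q$. For $l<u$, let $g_{l,u}$ and $\bar g_{l,u}$ witness that $[p,q]$ is derivable from $[l,u]$. Take $H$ for the pair $p'<q'$, and put $\nu=\bar g_{H(p',p'),H(q',0)}\circ H$. Then

$$x,y\le p'\ \Rightarrow\ \nu(x,y)\ge q,\qquad\qquad\max(x,y)\ge q'\ \Rightarrow\ \nu(x,y)\le p.\tag{4}$$

*(U1).* Given a Pure-Circuit instance, create one argument for each node. The output of a NOR gate is the root of a fresh copy of $\nu$, applied to the inputs of the gate. The outputs of a PURIFY gate are the roots of fresh copies of $g_{p',c}$ and $g_{c,q'}$, applied to its input. For every node $v$, also attach copies of $g_{p,p'}$ and $g_{q',q}$ with input $v$, and call their roots $v^-$ and $v^+$.

Only finitely many gadgets are used. The QBAF therefore has linear size, bounded in-degree, and initial strengths in a fixed finite set.

Let $y$ be within $\varepsilon$ of a solution $x$. Since $\varepsilon<c-p=q-c$, we have

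$$x_v\le p\ \Rightarrow\ y_{v^-}<c\ \Rightarrow\ x_v<p',\qquad\qquad x_v\ge q\ \Rightarrow\ y_{v^+}>c\ \Rightarrow\ x_v>q'.\tag{5}$$

Label $v$ by 0 if $y_{v^-}<c$, by 1 if $y_{v^+}>c$, and by $\bot$ otherwise. By (5), the first two cases exclude each other. By (4) and (5), all NOR gates are satisfied.

Consider a PURIFY gate with input $v$. If $v$ has label 0, then $x_v<p'$ and both outputs are at most $p$. If it has label 1, then $x_v>q'$ and both outputs are at least $q$. In any case, either $x_v\ge c$ and the first output is at least $q$, or $x_v\le c$ and the second is at most $p$. By (5), the gate is satisfied.

If $F$ is continuous, first shrink $[p,q]$ slightly at both ends, keeping $\varepsilon<(q-p)/2$. The witnesses can then be chosen to satisfy their inequalities strictly. Apart from monotonicity, which holds for any initial strengths, the reduction uses only finitely many such inequalities for $\nu$ and the four gadgets. They survive a sufficiently small perturbation of the initial strengths to rationals.

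*(U2).* Take parentless arguments $e,e'$ and two copies of $\nu$ with roots $z,w$, wired so that $x_z=\nu(x_e,x_w)$ and $x_w=\nu(x_{e'},x_z)$. Suppose that solutions can be selected continuously in $(\tau_e,\tau_{e'})$.

When $\tau_{e'}=0$, (4) gives $x_z\le p'\Rightarrow x_w\ge q\Rightarrow x_z\le p$. So $x_z\notin(p,p']$. At $(1,0)$ we have $x_z\le p$. By continuity, $x_z\le p$ also at $(0,0)$, and hence $x_w\ge q$ there. The symmetric argument, starting from $(0,1)$, gives $x_w\le p$ at $(0,0)$, a contradiction.

*(U3).* Let $h(x)=F(1/2;\{x\};\{c\})$, so that $h(p)<1/2<h(q)$. The gadget $h\circ\bar g_{h(p),1/2}$ maps $[1/2,1]$ into $[0,h(p)]$, and $[0,h(p)]$ into $[1/2,1]$. Let $k$ be its depth. Realize it with its root, which has initial strength $1/2$, serving as its own input. At times $0,k,2k,\dots$, the root alternates between these two disjoint closed intervals. ∎

### A.4 Theorems 1 and 2

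**Lemma 4.** *Let $F$ be proper, dual, solvable and not dogmatic. For every nondegenerate $I$ and $k\ge2$, there is $\eta>0$ such that $[0,\eta]$ and $[1-\eta,1]$ are $k$-derivable from $I$. Moreover, $F$ has disjunction.*

*Proof.* By duality, $F(0;P;Q)>0$ for some $P,Q$. By (F1) and (F2), $f_n(0,1,0)>0$ for some $n\ge1$. The function $\phi(t)=f_n(0,t,1-t)$ is nondecreasing, and $\phi(1)>0$. For $t<1/2$ and every $\tau\in(0,1)$, we have $\phi(t)\le f_n(\tau,t,1-t)<\tau$. Thus $\phi(t)=0$ for $t<1/2$.

Consider a QBAF with two groups of $n$ arguments, of initial strengths 0 and 1 respectively. Each argument attacks its whole group, itself included, and supports the whole other group. In a solution, all arguments of the first group have a common value $c$, because they have the same parents. By duality, those of the second group have value $1-c$. Hence $c=\phi(1-c)$. As $\phi(1)>0$, we have $c\ne0$, so $\phi$ is positive at the point $1-c<1$.

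It follows that $t^*=\sup\{t:\phi(t)=0\}$ lies in $[1/2,1)$. By Lemma 1(b), for small $\xi>0$ both $[t^*-\xi,t^*+\xi]$ and $[1-t^*-\xi,1-t^*+\xi]$ are $(k-1)$-derivable. Apply Lemma 1(a) with $\tau=0$, with $n$ supporters in the first interval and $n$ attackers in the second. This shows that $[0,\eta]$ is $k$-derivable for $\eta=\phi(t^*+\xi)>0$. Exchanging the two intervals and taking $\tau=1$ gives $[1-\eta,1]$, by duality.

In particular, for $I=[l,u]$ there is a rising gadget $G$ with $G(0)=G(l)=0<G(u)$. With $Q=\emptyset$, (F1) and (F3) give $H(l,l)=1/2<H(u,0)$. ∎

*Proof of Theorem 1.* By Lemmas 3 and 4, it suffices to find sufficiently long universal intervals. Fix a nondegenerate $I$ and $\beta\in(\theta,1/2)$. For $k\ge2$, Lemmas 1(b) and 4 give every point of $[0,1]$ a $k$-derivable relative neighborhood. By compactness, $M_k=N_k(0,1)$ is finite.

Take an optimal chain $0=z_0<\dots<z_{M_k}=1$, and let $j=\lfloor M_k/2\rfloor$. Both $[z_j,1]$ and $[0,z_{j+1}]$ have $N_k\le M_k/2+1$. Choose $\eta\in(0,\beta)$ such that $[0,\eta]$ and $[1-\eta,1]$ are $(k+1)$-derivable. Since $\theta<\beta$, there is $n$ with $f_n(1-\eta,0,1)<\beta$. By duality, $f_n(\eta,1,0)>1-\beta$.

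Apply Lemma 1(a) with $\tau=\eta$, with $n$ supporters in $[z_j,1]$ and $n$ attackers in $[0,z_{j+1}]$. The resulting interval starts at $f_n(\eta,z_j,z_{j+1})<\eta$ and ends above $1-\beta$. Adding the step $[0,\eta]$ gives

$$N_{k+1}(0,1-\beta)\le M_k/2+2.$$

Exchanging supporters and attackers and taking $\tau=1-\eta$ gives, in the same way,

$$N_{k+1}(\beta,1)\le M_k/2+2.$$

Using (3) twice, we obtain

$$\begin{aligned}M_{k+1}+N_{k+1}(\beta,1-\beta)&\le N_{k+1}(0,\beta)+N_{k+1}(\beta,1-\beta)+N_{k+1}(\beta,1)\\&\le N_{k+1}(0,1-\beta)+1+N_{k+1}(\beta,1)\\&\le M_k+5.\end{aligned}$$

The positive integers $M_k$ cannot decrease forever, so $N_{k+1}(\beta,1-\beta)\le5$ for some $k$. Hence an interval of length at least $(1-2\beta)/5$ is derivable from $I$. Since $I$ and $\beta$ were arbitrary, Lemma 2 yields universal intervals of every positive length below $(1-2\theta)/5$. This proves the first claim.

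Now let $F$ be continuous and $\theta=0$. By continuity and (F3), $f_n(\tau,c,c)=\tau$ for $\tau,c\in(0,1)$. For $k\ge2$, put

$$B_k=\max_{0<x<y<1}N_k(x,y)\le M_k.$$

Given $0<x<y<1$, duality and $\theta=0$ give $n$ with $f_n(x,1,0)>y$. Continuity gives $\xi\in(0,1/2)$ with $f_n(x,1-\xi,\xi)>y$. Split an optimal chain from $\xi$ to $1-\xi$ at a point $c$ such that both parts have at most $\lceil B_k/2\rceil$ steps.

Apply Lemma 1(a) with $\tau=x$, with $n$ supporters in $[c,1-\xi]$ and $n$ attackers in $[\xi,c]$. This gives $N_{k+1}(x,y)\le\lceil B_k/2\rceil$. Thus $B_{k+1}\le\lceil B_k/2\rceil$, and eventually $B_k=1$. As $I$ was arbitrary, every $[x,y]$ with $0<x<y<1$ is universal. This proves the second claim. ∎

*Proof of Theorem 2.* Let $F$ be the rule given by Proposition 1. In case (a), $F$ is not dogmatic, and interior Open-mindedness together with (F2) gives $\theta(F)=0$.

In case (b), $F(1;P;Q)<1/2$ for some $P,Q$, so $F$ is not dogmatic. For large $n$, (F1) and (F2) give $\theta(F)\le f_n(1,0,1)\le F(1;P;Q)<1/2$.

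Theorem 1 therefore applies. Since $\rho_\Delta$ is a solution, (U1) gives hardness and (U2) gives discontinuity. If $\rho$ were obtained by iterating a rule, evaluation on isolated arguments and then on stars would show that this rule is $F$. This contradicts (U3).

Finally, the twelve postulates imply (a), because Weakening applies to an argument of initial strength 1. ∎

### A.5 Theorem 3

Splitting the totals into sufficiently many equal parts, (F2) shows that $\Phi$ is nondecreasing in $s$ and nonincreasing in $r$. Likewise, (F3) shows that $\Phi(\tau,s,r)-\tau$ has the sign of $s-r$ whenever $s\ne r$ and $0<\tau<1$.

*Step 1: there is no universal interval.* Suppose otherwise. We show that the rule has disjunction, so that Lemma 3 contradicts the hypothesis.

Let $w$ be the supremum of the lengths of universal intervals. Choose a universal $[p,q]$ with $q-p>w/2$, and an integer $n\ge1/(q-p)$. Given $l<u$, Lemma 1(b) provides a rising gadget $h_0$ with $h_0(l)<1/2<h_0(u)$. Define the rising gadget

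$$h(x)=\Phi\bigl(1/2,\ np+h_0(x),\ np+1/2\bigr).$$

Then $h(l)<1/2<h(u)$. Since $np+1\le nq$, all values of $h$ lie in

$$J=\bigl[\Phi(1/2,np,np+1/2),\ \Phi(1/2,nq,np+1/2)\bigr].$$

The interval $J$ is universal, by Lemma 1(a) with $n$ supporters in $[p,q]$ and constant attackers.

Choose a rising gadget $g$ with $g(h(l))\le p$ and $g(h(u))\ge q$, and put $G=g\circ h$. Composing $g$ with the witnesses for $J$ shows that $[G(0),G(1)]$ is universal. Hence $G(1)-G(0)\le w$, while $G(u)-G(l)>w/2$. It follows that $G(l)-G(0)<G(u)-G(l)$, that is,

$$2G(l)<G(u)+G(0).$$

Any $Q$ whose total lies strictly between these two numbers gives $H(l,l)<1/2<H(u,0)$, as required.

*Step 2: ratios can be transferred to totals.* For $\tau\in(0,1)$ and $b>0$, consider the nondecreasing function

$$\psi(t)=\Phi(\tau,\ 1+be^t,\ 1+be^{-t}).$$

We claim that if $[x,e^\ell x]$ is derivable from $I$, with $x,\ell>0$, then so is $[\psi(t),\psi(t+\ell)]$ for every real $t$.

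A total $v>1$ can be written as $\lfloor v/x\rfloor$ copies of $x$ plus one constant in $[0,1]$. Since $x\lfloor v/x\rfloor\ge v-1$, raising the copies to $e^\ell x$ raises the total to at least $1+e^\ell(v-1)$. Use this with $v=1+be^t$ for the supporters and $v=1+be^{-t-\ell}$ for the attackers. The claim follows from Lemma 1(a).

*Step 3: $\psi(t+D)\le e^D\psi(t)$ for all $t$ and all $D>0$.* Suppose this fails. Then there are $y,y'>0$ with $\psi(t)\le y<y'\le\psi(t+D)$ and $E=\ln(y'/y)>D$. Choose $n_0\ge2$ such that $E/n\ge D/(n-1)$ for all $n\ge n_0$.

Fix a nondegenerate $I$. Call $n$ *good* if some interval $[x,e^{D/n}x]$ with $x>0$ is derivable from $I$. All sufficiently large $n$ are good, by Lemma 1(b). If $n$ is good, Step 2 covers $[y,y']$ by $n$ consecutive derivable intervals. One of them contains an interval $[x,e^{E/n}x]$ with $x\ge y$. For $n\ge n_0$, this makes $n-1$ good.

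By descent, $n_0$ is good. So an interval of length at least $y(e^{E/n_0}-1)$ is derivable from $I$. This length does not depend on $I$, and Lemma 2 contradicts Step 1.

*Step 4: the bounds.* We have $\psi(t)>\tau$ for $t>0$ and $\psi(t)<\tau$ for $t<0$. By Step 3, $\psi$ is positive everywhere and $\ln\psi$ is 1-Lipschitz. In particular, $\psi(0)=\tau$. Taking

$$b=\sqrt{(s-1)(r-1)},\qquad t=\frac12\ln\frac{s-1}{r-1}$$

gives $\psi(t)=\Phi(\tau,s,r)$, and (1) follows.

If the rule is dual, then $1-\psi(t)$ is the corresponding function for $1-\tau$, evaluated at $-t$. So $\ln(1-\psi)$ is also 1-Lipschitz. Splitting at a point where $\psi=1/2$, if there is one, shows that $\Lambda\circ\psi$ is 1-Lipschitz. This gives (2). ∎

### A.6 Theorems 4 and 5

By concavity of $v\mapsto v/(1+v)$, for $s,r\ge0$ with $s+r\le d$,

$$\frac12\left(\frac s{1+s}+\frac r{1+r}\right)\le\frac d{d+2}.\tag{6}$$

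*Convergence of `lrs`.* Arguments with $\tau_a\in\{0,1\}$ have value $\tau_a$ in every iterate and every solution. Let $B$ be the set of the other arguments. Their values are always positive, so we use the coordinates $y_a=\ln x_a$ on the closed convex set $(-\infty,0]^B$. The update maps this set into itself.

The function $L=\Lambda^{-1}$ is continuously differentiable, with $L'=\min(L,1-L)$. Hence $0<(\ln L)'\le1$. For a supporter $b\in B$ of $a$, we have $\partial\ln(1+s)/\partial y_b=x_b/(1+s)$, and similarly for attackers. By (6), every absolute row sum of the Jacobian of the update is at most

$$\frac\gamma2\left(\frac s{1+s}+\frac r{1+r}\right)\le\kappa:=\frac{\gamma d}{d+2}<1.$$

Banach's theorem gives a unique solution $\rho$ and convergence at rate $\kappa$ in these coordinates. The equation of $a\in B$ gives $|\ln\rho(a)-\ln\tau_a|\le\frac12\ln(1+d)$. The stated bound follows because the exponential is 1-Lipschitz on $(-\infty,0]$.

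*Convergence of `rnk`.* Sorting is 1-Lipschitz in the maximum norm, and $\sum_{i\le n}\frac1{2i(i+1)}=\frac n{2(n+1)}$. Thus $|h|<1/2$, and the rule takes values in $[0,1]$. The rule is 1-Lipschitz in $h$. Applying (6) to the numbers of supporters and attackers shows that the update is a contraction of $[0,1]^A$ with factor $\kappa=d/(d+2)$. This gives uniqueness and the stated bound. Moreover,

$$f_n(\tau,0,1)=\tau\left(1-\frac n{2(n+1)}\right)$$

decreases to $\tau/2$, which gives the claims about dogmatism, the floor and initial strength 1.

*Precision and continuity.* For both rules, a rounding error of at most $\xi$ per round, measured in the coordinates used above, contributes at most $\xi/(1-\kappa)\le\xi(d+2)/2$ in total. So polynomial precision suffices. Both rules are continuous, so on a fixed graph the map from $\tau$ to the unique solution has a closed graph. By compactness, this map is continuous.

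*Postulates.* Each iterate $x_a^t$ depends only on the isomorphism type of the sub-QBAF formed by $a$ and its ancestors. This gives postulates 1–3. Both rules are dual and satisfy (F1) and (F2). This gives postulates 4–9, since adding a parent amounts to raising a zero.

If $P$ dominates $Q$, then $\sum P>\sum Q$ and $\omega(P)>\omega(Q)$. This gives interior Weakening and Strengthening for `lrs`, and their full versions for `rnk`. Finally, adding $n$ attackers (resp., supporters) of strength 1 sends $\ln\frac{1+s}{1+r}$ to $-\infty$ (resp., $+\infty$). This gives interior Open-mindedness for `lrs`. ∎

## References

- G. Alfano, S. Greco, L. La Cava, F. Parisi and I. Trubitsyna. Double Rectified Linear Unit-based modular semantics for Quantitative Bipolar Argumentation Framework. arXiv:2605.02551, 2026. Revised as *Ratio-Sensitive Gradual Semantics for Quantitative Bipolar Argumentation Frameworks*, where `mqe` is called `rqe`.
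- L. Amgoud and J. Ben-Naim. Weighted bipolar argumentation graphs: Axioms and semantics. *IJCAI*, 2018.
- P. Baroni, A. Rago and F. Toni. From fine-grained properties to broad principles for gradual argumentation: A principled spectrum. *International Journal of Approximate Reasoning*, 2019.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Tight inapproximability for PPAD. *Journal of the ACM*, 2024.
- P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence*, 1995.
- L. R. Marino. General theory of metastable operation. *IEEE Transactions on Computers*, 1981.
- T. Mossakowski and F. Neuhaus. Modular semantics and characteristics for bipolar weighted argumentation graphs. arXiv:1807.06685, 2018.
- N. Potyka. Continuous dynamical systems for weighted bipolar argumentation. *KR*, 2018.
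- N. Potyka. Extending modular semantics for bipolar weighted argumentation. *AAMAS*, 2019. arXiv:1809.07133.
- N. Potyka. Interpreting neural networks as quantitative argumentation frameworks. *AAAI*, 2021. arXiv:2012.05738.
- A. Rago, F. Toni, M. Aurisicchio and P. Baroni. Discontinuity-free decision support with quantitative argumentation debates. *KR*, 2016.
- C. W. Sung and K.-K. Leung. A generalized framework for distributed power control in wireless networks. *IEEE Transactions on Information Theory*, 2005.
- A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proceedings of the AMS*, 1963.
- Z. Wang and Y. Shen. Convergent semantics for weighted bipolar argumentation. *AAAI*, 2026.
- R. R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Transactions on Systems, Man, and Cybernetics*, 1988.
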